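\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,enumitem,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\val}{\mathrm{val}}

\title{Small counterexamples for approximate exclusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
A team satisfies the approximate exclusion atom $x|_p y$ if removing at most a fraction $p$ of its rows leaves the tuples $x$ and $y$ without a common value. We ask how much of the difficulty of implication between these atoms remains if the degree $p$ of the consequence may be off by a factor $1+\varepsilon$, while the premises are kept exactly. For finite teams over an unrestricted domain, we show that it suffices to test teams made of blocks of bounded size. The bound is a computable function of $\varepsilon$ alone: it does not depend on the arities, the degrees or the number of premises. Hence boundedly many premises suffice up to this factor, and the least degree implied by a finite set of atoms with rational degrees has an efficient polynomial time approximation scheme. There is no fully polynomial scheme unless $\mathrm P=\mathrm{NP}$. A single premise can lose a factor arbitrarily close to $2$, which refutes a completeness theorem previously stated for $p<\frac12$.
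\bigbreak
\noindent\textbf{Keywords.} Team semantics, Approximate exclusion, Implication problem, Approximation scheme, Digraph product.

\section{Introduction}

In team semantics, which goes back to Hodges \cite{hodges} and to V\"a\"an\"anen's dependence logic \cite{vaananen07}, dependencies between the columns of a table become atomic formulas. Galliani's exclusion atom $x|y$ \cite{galliani}, modelled on the exclusion dependencies of Casanova and Vidal \cite{casanova}, says that no value of the tuple $x$ is also a value of the tuple $y$.

Following work on approximate functional dependencies by Kivinen and Mannila \cite{kivinen} and V\"a\"an\"anen \cite{vaananen17}, H\"aggblom \cite{haggblom} introduced the atom $x|_p y$, which tolerates a fraction $p$ of faulty rows. For consequences with $p<\frac12$, that paper arrives at a very simple picture: counterexamples consist of blocks of at most two rows, one premise always suffices, and implication can be tested in polynomial time. We show in Example \ref{ex} that its completeness theorem for approximate atoms is incorrect, and in Section \ref{sec:lower} that exact implication is coNP-hard and can need arbitrarily many premises. A gap in the system of \cite{vaananen17} for approximate dependence was recently found by Fr\"ohlich, H\"aggblom, Hirvonen and Hirvonen \cite{frohlich}.

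A degree of error is seldom needed to full precision, so we ask: Does the simple picture return if the degree of the consequence may be multiplied by $1+\varepsilon$? Multiplicative losses also appear in the work of Kenig and Suciu \cite{kenig}, who bound an information-theoretic error of a consequence by a multiple of the errors of the premises. Our factor is instead measured against the best degree that is actually implied.

The answer is yes, for all degrees in $[0,1]$ and also for infinite sets of premises. The size of the blocks and the number of premises needed are bounded by computable functions of $\varepsilon$ alone (Theorems \ref{thm:main} and \ref{thm:compact}). For a finite input of length $n$, the best degree can be approximated in time $f(\varepsilon)\cdot n^{O(1)}$ (Theorem \ref{thm:ptas}). We do not obtain explicit upper estimates for these functions.

The main point is independence of the arity. We read the consequence as a digraph on its variables, so that the equalities it forces are the components of a product of two digraphs. The mountain climbing lemma describes these components through the heights of walks, in terms that do not mention the atoms. A team then splits, up to a few rows, into a bipartite part and a periodic part, and in the periodic part only boundedly many heights matter. This is special to a single exclusion atom: it fails for consequences in which three atoms share one set of faulty rows (Remark \ref{rem:three}).

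In database terms, the results concern the fraction of tuples that must be deleted from a relation to repair an exclusion dependency.

\section{Approximate exclusion atoms}

We restate the definitions of \cite{haggblom} in terms of digraphs, and determine what one premise can achieve.

A team $T$ is a finite set of assignments, or \emph{rows}, on a fixed infinite set $\mathcal V$ of variables. Values are unrestricted. Let $u,v$ be nonempty tuples of variables of equal length, possibly with repetitions, and write $(u)_i$ for the $i$th entry of $u$. The \emph{conflict digraph} $T[u|v]$ has vertex set $T$ and an arc $s\to t$ whenever $s(u)=t(v)$. Digraphs may have loops, and $|G|$ is the number of vertices of $G$. A \emph{cover} is a set of vertices containing an end of every arc, and $\tau(G)$ is the least size of a cover. For $0\le q\le1$,
\[
T\models u|_q v\quad\text{if and only if}\quad \tau(T[u|v])\le q\,|T|,
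\]
and $u|v$ means $u|_0v$.

An atom $u|_qu$ with $q<1$ is \emph{contradictory}, and implies every atom. Except in Algorithm \ref{alg}, $\Sigma$ denotes a possibly infinite set of approximate exclusion atoms, none of them contradictory.

\begin{definition}
The \emph{best degree} of $x|y$ under $\Sigma$ is
\[
\opt(\Sigma,x|y)=\sup\{\tau(T[x|y])/|T| : T\models\Sigma,\ T\neq\emptyset\}.
\]
\end{definition}

Thus $\Sigma\models x|_py$ if and only if $p\ge\opt(\Sigma,x|y)$. The next example shows that premises can cooperate even when $p<\frac12$.

\begin{example}\label{ex}
For distinct variables $a,b,c,d,e$,
\[
ae|_{2/5}\,be,\ \ ce|de\ \models\ aabc|_{3/10}\,abad.
\]
Both ends of a conflict of the consequence satisfy $a=b$. By the first premise, at most $\frac25$ of the rows do so. By the second, no row satisfies $c=d$. Choose a uniformly random subset $A$ of the values of $c$ and $d$. Among the rows with $a=b$, keep those with $s(c)\in A$ and $s(d)\notin A$. No conflict remains, and the expected fraction removed is at most $\frac34\cdot\frac25$.

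Neither premise suffices alone. For the first, take two constant rows and three rows of fresh, distinct values. For the second, take two rows with $(a,b,c,d,e)$ equal to $(0,0,1,2,4)$ and $(0,0,3,1,5)$. The rules of \cite{haggblom} are sound and have at most one premise, so they do not derive this consequence, contrary to \cite[Theorem 3.7]{haggblom}. The proof given there uses $l$ conflicting pairs of rows, and assumes that removing $l$ rows repairs any premise. It may take $2l$.
\end{example}

The product $G\times H$ has an arc $(s,a)\to(t,b)$ when $s\to t$ in $G$ and $a\to b$ in $H$. Components are taken without regard to direction. All digraphs other than $H$ below are finite.

\begin{definition}
A \emph{test} is a triple $\sigma=(H,u,v)$, where $H$ is a digraph and $u,v$ are nonempty tuples of its vertices of equal length. The digraph $G^\sigma$ has the vertices of $G$, and an arc $s\to t$ when, for every $i$, the vertices $(s,(u)_i)$ and $(t,(v)_i)$ lie in the same component of $G\times H$.

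When a consequence $x|y$ is given, $H_{x|y}$ is the digraph on $\mathcal V$ with the arcs $(x)_i\to(y)_i$, and $G^{u|v}$ stands for $G^{(H_{x|y},u,v)}$.
\end{definition}

The arcs of $H_{x|y}$ form the set representation of $x|y$ used in \cite{haggblom}. The team in the next lemma is the usual chase construction: it has only the equalities forced by $G$.

\begin{lemma}\label{lem:free}
\begin{enumerate}[label=(\roman*)]
\item A homomorphism from $G'$ to $G$ is also one from $G'^\sigma$ to $G^\sigma$. The operation $G\mapsto G^\sigma$ preserves disjoint unions.
\item For every $G$ there is a team $F$, whose rows are the vertices of $G$, such that $F[u|v]=G^{u|v}$ for all $u|v$. Moreover $G\subseteq F[x|y]$.
\item If $G=T[x|y]$, then $G^{u|v}\subseteq T[u|v]$ for all $u|v$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item (i) is immediate. For (ii), let $s(a)$ be the component of $(s,a)$ in $G\times H_{x|y}$. Distinct vertices give distinct rows, since they differ at any variable outside $xy$. For (iii), the map $(s,a)\mapsto s(a)$ is constant along the arcs of $G\times H_{x|y}$.
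\end{proof}

\begin{definition}
For a nonempty digraph $D$, let
\[
c_\Sigma(D)=\inf\Bigl(\Bigl\{\frac1{|D|}\Bigr\}\cup\Bigl\{\frac{q}{\tau(D^{u|v})} : u|_qv\in\Sigma,\ \tau(D^{u|v})>0\Bigr\}\Bigr),
\qquad \val_\Sigma(D)=c_\Sigma(D)\,\tau(D).
\]
\end{definition}

The following team is modelled on the one in \cite{haggblom}, where $D$ is a single arc.

\begin{lemma}[Counterexample team]\label{lem:team}
Let $l\ge0$ and $k\ge1$ be integers with $l/k\le c_\Sigma(D)$. There is a team $T\models\Sigma$ with $k$ rows and $\tau(T[x|y])\ge l\,\tau(D)$. It consists of blocks of at most $|D|$ rows, and different blocks share no values. In particular, $\val_\Sigma(D)\le\opt(\Sigma,x|y)$.
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:free}(ii) to the disjoint union $G$ of $l$ copies of $D$ and $k-l|D|$ isolated vertices. Let $u|_qv\in\Sigma$. If $u=v$, then $q=1$. Otherwise the isolated vertices stay isolated in $G^{u|v}$, so $\tau(G^{u|v})=l\,\tau(D^{u|v})\le qk$.
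\end{proof}

\begin{theorem}[One premise]\label{thm:one}
Let $q_0=\inf(\{1\}\cup\{q : u|_qv\in\Sigma \text{ and } u|v\models x|y\})$. Then
\[
q_0/2\le\opt(\Sigma,x|y)\le q_0 .
\]
If $\opt(\Sigma,x|y)<\frac12$ and one of the tuples $x,y$ has no repeated variable, then $\opt(\Sigma,x|y)=q_0$.
\end{theorem}
\begin{proof}
If $u|v\models x|y$, then $u|_qv\models x|_qy$, which gives the upper bound. Let $D$ be a single arc $s\to t$. It maps into $T[x|y]$ whenever $T\not\models x|y$. So if $D^{u|v}$ has an arc, then $u|v\models x|y$ by Lemma \ref{lem:free}. Since $\tau(D^{u|v})\le2$, we get $\val_\Sigma(D)\ge q_0/2$.

If $y$ has no repeated variable, the vertices $(s,a)$ lie in distinct components of $D\times H_{x|y}$. Then $\{t\}$ covers $D^{u|v}$ whenever $u\ne v$, and $\val_\Sigma(D)\ge\min\{q_0,\frac12\}$. The case of $x$ is symmetric.
\end{proof}

\section{Walks and profiles}

We show that in a periodic digraph, a bounded amount of information about two vertices decides the outcome of every test.

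A \emph{walk} may traverse arcs in either direction, and the directions are part of the walk. Its \emph{height} starts at $0$ unless stated otherwise, rises by one on a forward step and falls by one on a backward step. The final height is its \emph{net length}, and the set of all its heights is its \emph{range}. A \emph{range of a vertex} is the range of some walk starting there.

The next lemma is the discrete mountain climbing lemma; see \cite{goodman}, and \cite{haggkvist} for its use on products of oriented paths. We include the standard parity proof.

\begin{lemma}\label{lem:climb}
Suppose that a walk from $g$ to $g'$ in $G$ and a walk from $h$ to $h'$ in $H$ both have range $[0,n]$ and net length $n$. Then so does some walk from $(g,h)$ to $(g',h')$ in $G\times H$.
\end{lemma}
\begin{proof}
Extend both sequences of heights by a first position of height $-1$ and a last position of height $n+1$. Form a graph on the pairs of positions of equal height, joining two pairs when each coordinate differs by one. The first pair and the last pair have degree one. Any other pair has the even degree $r_1r_2+(2-r_1)(2-r_2)$, where $r_i$ counts the higher neighbours of its $i$th position. So a path joins the first pair to the last, and its interior gives the walk.
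\end{proof}

Let $P_n$ be the directed path $0\to1\to\dots\to n$. Write $(s,i)\sim_n(t,j)$ if these vertices lie in the same component of $G\times P_n$. Say that $(s,i)$ \emph{spans} $P_n$ if its component contains vertices of the forms $(g,0)$ and $(g',n)$. Equivalently, $[-i,n-i]$ is a range of $s$.

\begin{definition}
The \emph{profile} of a pair $(s,t)$ of vertices consists of the three sets
\[
\{(n,i,j):(s,i)\sim_n(t,j)\},\quad \{(n,i):(s,i)\text{ spans }P_n\},\quad \{(n,i):(t,i)\text{ spans }P_n\}.
\]
Profiles are compared by inclusion in each of the three sets.
\end{definition}

\begin{lemma}\label{lem:profile}
Suppose that the profile of $(s',t')$ in $G'$ is contained in the profile of $(s,t)$ in $G$. For every test $\sigma$, if $s'\to t'$ in $G'^\sigma$, then $s\to t$ in $G^\sigma$.
\end{lemma}
\begin{proof}
Let $H$ be the digraph of the test. We first observe the following.
\begin{enumerate}
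\item[$(*)$] Let $J$ be a range of $(s,a)$ in $G\times H$, and let $e$ be an endpoint of $J$. If walks from $s$ to $g$ and from $a$ to $h$ stay in $J$ and end at height $e$, then so does some walk from $(s,a)$ to $(g,h)$.
\end{enumerate}
Indeed, walk within $J$ from $(s,a)$ to a vertex $(g_1,h_1)$ at the other endpoint of $J$. In each coordinate, go back and then follow the given walk. This gives walks from $g_1$ to $g$ and from $h_1$ to $h$ that cross $J$. Lemma \ref{lem:climb}, applied to them or to their reversals, combines them.

Next, every range of $(s',a)$ in $G'\times H$ is a range of $(s,a)$. We use induction along a walk from $(s',a)$. Suppose that a step enlarges its range from $J$ to $J'=J\cup\{e+1\}$, where $e=\max J$; the downward case is symmetric. Then $J'$ is a range of $a$ and of $s'$, and hence of $s$. Take walks with range $J'$ from $s$ and from $a$, and stop them just before they first reach $e+1$. They stay in $J$ and end at height $e$, in vertices $g$ and $h$ that have outgoing arcs. By the induction hypothesis and $(*)$, we can reach $(g,h)$ from $(s,a)$ within $J$, at height $e$, and then step up. So $J'$ is a range of $(s,a)$. The same argument applies to $t'$ and $t$.

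Now let $W'$ be a walk from $(s',a)$ to $(t',b)$, with range $J$ and net length $d$. It suffices to connect $(s,a)$ to $(t,b)$. By the above, $J$ is a range of $(s,a)$ and $J-d$ is a range of $(t,b)$. So some walk $W$ from $(t,b)$, started at height $d$, stays in $J$ and ends at height $\max J$, say in $(g,h)$. The projections of $W'$ and the inclusion of profiles give walks from $s$ to $t$ and from $a$ to $b$ that stay in $J$ and end at height $d$. Append the projections of $W$ to them. By $(*)$, the vertex $(s,a)$ is connected to $(g,h)$, and therefore to $(t,b)$.
\end{proof}

\begin{definition}
Let $m\ge1$. A digraph is \emph{$m$-periodic} if from every vertex there is a closed walk of net length $m$ whose range lies in $[-m,2m]$. The \emph{short profile} of a pair is the part of its profile with $n<4m$.
\end{definition}

\begin{lemma}\label{lem:short}
If $G$ and $G'$ are $m$-periodic, then Lemma \ref{lem:profile} holds with short profiles in place of profiles.
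\end{lemma}
\begin{proof}
In an $m$-periodic digraph,
\begin{equation}\label{eq:per}
(g,i)\sim_n(g,i+m)\quad\text{whenever } m\le i\le n-2m.
\end{equation}
Let $n\ge3m$. Define $\varphi:[0,n+m]\to[0,n]$ and $\psi:[0,n]\to[0,n+m]$ by
\[
\varphi(i)=\begin{cases}i& i\le 2m,\\ i-m& i>2m,\end{cases}\qquad
\psi(i)=\begin{cases}i& i\le m,\\ i+m& i>m.\end{cases}
\]
Applied to the second coordinate, $\varphi$ preserves all arcs of the product except those from level $2m$ to $2m+1$. Likewise $\psi$ preserves all except those from level $m$ to $m+1$. In both cases the images of the two ends are still connected, by \eqref{eq:per} with $i=m$. Also $\psi\varphi(i)=i$ unless $m<i\le2m$, and then $\psi\varphi(i)=i+m$. So $(g,\psi\varphi(i))\sim_{n+m}(g,i)$ for all $i$. Therefore
\[
(g,i)\sim_{n+m}(g',j)\iff(g,\varphi(i))\sim_n(g',\varphi(j)).
\]
Since $\varphi(0)=0$ and $\varphi(n+m)=n$, the vertex $(g,i)$ spans $P_{n+m}$ if and only if $(g,\varphi(i))$ spans $P_n$. The map $\varphi$ does not depend on the digraph. By induction, inclusion of short profiles implies inclusion of profiles.
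\end{proof}

\section{Small digraphs}

Our goal is to replace an arbitrary digraph by one of bounded size that, after scaling, is almost as hard to cover and does no worse on any test.

A weighted digraph $(G,w)$ has nonnegative real weights on its vertices, with total $|w|$. The least weight of a cover is $\tau(G,w)$. Unweighted digraphs have all weights equal to $1$.

\begin{definition}
We write $(G',w')\preceq(G,w)$ if $\tau(G'^\sigma,w')\le\tau(G^\sigma,w)$ for every test $\sigma$.
\end{definition}

This relation is transitive, and a test with $u=v$ shows that it implies $|w'|\le|w|$. By Lemma \ref{lem:free}(i), it is compatible with disjoint unions. It also holds whenever there is a homomorphism $\varphi:G'\to G$ with $w'(\varphi^{-1}(s))\le w(s)$ for all $s$.

The first step combines the deletion of a light layer, as in Baker's method \cite{baker}, with the choice of a least value in a sliding window \cite{schleimer}. The fact behind the latter, that shift graphs on long tuples are almost bipartite, is due to Erd\H{o}s, Hajnal and Szemer\'edi \cite{ehs}.

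\begin{lemma}[Splitting]\label{lem:split}
Let $k\ge1$ and $m=(6k)!$. For every digraph $G$ there are a number $\nu\ge0$ and a weighted $m$-periodic digraph $(G_1,w)$ such that
\[
(P_1,\nu)\sqcup(G_1,w)\preceq G\qquad\text{and}\qquad \nu+\tau(G_1,w)\ge\tau(G)-3|G|/k,
\]
where $(P_1,\nu)$ is a single arc with weight $\nu$ at both ends.
\end{lemma}
\begin{proof}
Let $\rho(s)$ be the least $j$ such that some closed walk from $s$ has nonzero net length and range in $[-j,j]$, with $\rho(s)=\infty$ if there is none. If $s$ and $t$ are adjacent, then $\rho(t)\le\rho(s)+1$: step to $s$, follow its closed walk, and step back. Choose $j\in[k+1,2k]$ such that at most $|G|/k$ vertices have $\rho=j$. No arc joins $B=\{s:\rho(s)<j\}$ to $A_0=\{s:\rho(s)>j\}$, in either direction.

For $s\in A_0$, the vertices $(s,0),\dots,(s,k)$ lie in distinct components of $G\times P_k$. Order all components uniformly at random, and let $\mu(s)\in[0,k]$ be the index of the least of these $k+1$. Put $A=\{s\in A_0:0<\mu(s)<k\}$, and fix an order for which $|A_0\setminus A|\le2|G|/(k+1)$. If $s\to t$, then $(s,i)\sim_k(t,i+1)$ for all $i<k$. For $s,t\in A$ both least components are among these shared ones, so $\mu(t)=\mu(s)+1$. Hence the induced subgraph $G[A]$ is bipartite. By K\"onig's theorem it has a matching of $\nu=\tau(G[A])$ arcs, and
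\[
\tau(G)\le\nu+\tau(G[B])+3|G|/k.
\]

Form $G_1$ from $G[B]$ by attaching at each $s\in B$ a new oriented cycle that copies a closed walk witnessing $\rho(s)\le2k$. Give weight $1$ to the vertices of $B$ and weight $0$ to the new ones, so that $\tau(G_1,w)=\tau(G[B])$. Going around such a cycle from any of its vertices, in a suitable direction, gives a closed walk with net length in $[1,2k]$ and range in $[-6k,6k]$. Repeating it gives net length $m$ and range in $[-m,2m]$. So $G_1$ is $m$-periodic.

The disjoint union of the matching and $(G_1,w)$ maps homomorphically to $G$, with weight at most $1$ over each vertex. The matching and $(P_1,\nu)$ have the same least cover weight in every test, which completes the proof.
\end{proof}

For the periodic part we need a lemma about a fixed number of variables. Fix a finite set $V$ of variables, an atom $x'|y'$ over $V$, and a finite relational signature $\mathcal L$. A \emph{row over} an $\mathcal L$-structure is a map from $V$ to its domain. The \emph{type} of a row or tuple is its quantifier-free type, including equalities. Given weights $w$ on the rows over a finite structure, let $\alpha(w)$ be the largest weight of a set of rows that satisfies $x'|y'$.

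We use two published theorems. Let $\mathfrak M$, with domain $\mathbb N$, be the Fra\"iss\'e limit of the class of all finite $\mathcal L$-structures.
\begin{itemize}
\item Herwig \cite{herwig}: every finite $\mathcal L$-structure $\mathfrak A$ is an induced substructure of a finite $\mathfrak C$ such that every partial isomorphism of $\mathfrak A$ extends to an automorphism of $\mathfrak C$.
\item Crane and Towsner \cite[Theorem 3.2]{crane}, applied to $\mathfrak M$, which is ultrahomogeneous and has $n$-disjoint amalgamation for all $n$: let $R$ be a random relation on $\mathbb N$ whose finite marginals are invariant under the partial isomorphisms of $\mathfrak M$. Then $R$ has the law of a relation generated by a \emph{rule}, in the following sense. Each finite set $S$ of elements independently receives a uniform number $\xi_S\in[0,1]$ and a uniform linear order. Whether $\bar a\in R$ is a fixed Borel function of the type of $\bar a$ and of the numbers and orders of the sets of entries of $\bar a$.
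\end{itemize}

\begin{lemma}\label{lem:fixed}
From $V$, $x'|y'$, $\mathcal L$ and a rational $\delta>0$ one can compute a finite $\mathcal L$-structure $\mathfrak B$ with the following property. For all weights $w$ on the rows over any finite $\mathcal L$-structure $\mathfrak A$, there are weights $w'$ on the rows over $\mathfrak B$ that give each type the same total weight as $w$, and satisfy $\alpha(w')\le\alpha(w)+\delta|w|$.
\end{lemma}
\begin{proof}
A relation $R$ of arity $|x'|$ \emph{selects} a row $s$ if $s(x')\in R$ and $s(y')\notin R$. A set of rows satisfies $x'|y'$ if and only if some relation selects all its rows.

Let $\Theta$ be the finite set of types of rows. Let $\mathcal P(\mathfrak A)$ consist of the vectors $\beta\in[0,1]^\Theta$ for which some random relation on $\mathfrak A$ selects each row of each type $\eta$ with probability at least $\beta_\eta$. This is a computable rational polytope. It can only shrink when $\mathfrak A$ is extended, so these polytopes form a downward directed family. Let $\mathcal P$ be their intersection.

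Call a rule \emph{finite} if it reads only a fixed finite number of binary digits of each $\xi_S$. A finite rule can be applied to any structure. It selects a row with a computable rational probability that depends only on the type of the row, and the vector $\gamma$ of these probabilities lies in $\mathcal P$.

Conversely, let $\beta\in\mathcal P$. Apply Herwig's theorem to the first $j$ elements of $\mathfrak M$. On the resulting structure take a random relation witnessing $\beta$, apply a uniformly random automorphism, and restrict to those $j$ elements. The result still witnesses $\beta$, and its marginals are invariant under partial isomorphisms. A subsequential limit as $j\to\infty$ has both properties on $\mathfrak M$, so it is generated by a rule. Borel functions can be approximated in measure by functions of finitely many digits. Hence the vector $\gamma$ of some finite rule satisfies $\beta<\gamma+\delta$ in every coordinate.

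By compactness, finitely many of the open sets $\{\beta:\beta<\gamma+\delta\}$ cover $\mathcal P$. They then cover $\mathcal P(\mathfrak B)$ for some finite $\mathfrak B$, which we may take to realize all types. For a given structure and given finite rules, this is a decidable statement of linear arithmetic. So we can find $\mathfrak B$ by exhaustive search.

Finally, let $\pi_\eta$ be the weight that $w$ gives to the type $\eta$. By the minimax theorem, the least value of $\alpha(w')$ over all $w'$ on $\mathfrak B$ with these totals is $\max\{\pi\cdot\beta:\beta\in\mathcal P(\mathfrak B)\}$. This is at most $\pi\cdot\gamma+\delta|w|$ for some $\gamma\in\mathcal P\subseteq\mathcal P(\mathfrak A)$, and $\pi\cdot\gamma\le\alpha(w)$.
\end{proof}

\begin{lemma}\label{lem:periodic}
From $m$ and a rational $\delta>0$ one can compute $N_0$ such that for every weighted $m$-periodic digraph $(G,w)$ there is $(G',w')\preceq(G,w)$ with $|G'|\le N_0$ and $\tau(G',w')\ge\tau(G,w)-\delta|w|$.
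\end{lemma}
\begin{proof}
Let $Q$ be the disjoint union of $P_0,\dots,P_{4m-1}$. We use its vertices as the variables $V$, and let $x'$ and $y'$ list the tails and the heads of its arcs. Identify each vertex $s$ of $G$ with the row that sends $a\in V$ to the component of $(s,a)$ in $G\times Q$. These rows are distinct because of $P_0$, and $s\to t$ implies $s(x')=t(y')$.

For each set $U$ of possible short profiles, consider the digraph on the vertices of $G$ whose arcs are the pairs with short profile in $U$. Fix a cover $C_U$ of it of least weight. The \emph{colour} of $s$ records the sets $U$ with $s\in C_U$, and the pairs $(n,i)$ with $n<4m$ such that $(s,i)$ spans $P_n$. The set of possible colours is finite and depends only on $m$.

Let $\mathfrak A$ be the structure on the components of $G\times Q$ with the relations
\[
R_{\kappa,\bar b}=\{t(\bar b): t\text{ is a vertex of $G$ of colour }\kappa\},
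\]
one for each possible colour $\kappa$ and each nonempty tuple $\bar b$ of distinct variables from $V$. Its signature depends only on $m$. The type of a vertex determines its colour, since $\bar b$ may list all of $V$.

Extend $w$ by zero to the other rows over $\mathfrak A$, and take $\mathfrak B$ and $w'$ from Lemma \ref{lem:fixed}. Let $N_0$ be the number of rows over $\mathfrak B$. Let $G'$ consist of the rows of positive $w'$-weight, with $s'\to t'$ when $s'(x')=t'(y')$. Then
\[
\tau(G',w')=|w|-\alpha(w')\ge|w|-\alpha(w)-\delta|w|\ge\tau(G,w)-\delta|w|.
\]

It remains to prove $(G',w')\preceq(G,w)$. We first extend $G'$ to a periodic digraph. Every vertex $s'$ of $G'$ has the type of some vertex $s$ of $G$. For each $s'$, glue a fresh copy of $\mathfrak A$ to $\mathfrak B$ by identifying $s(a)$ with $s'(a)$ for all $a\in V$, adding no other tuples to the relations. Since the types agree, $\mathfrak B$ and all the copies are induced substructures of the resulting structure $\mathfrak B^+$. Let $G^+$ consist of all copies of vertices of $G$, viewed as rows over $\mathfrak B^+$, with arcs defined as for $G'$. It contains $G'$. It is $m$-periodic, because each of its vertices lies in a homomorphic image of $G$. Its vertices have colours, determined by their types.

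Let $s',t'$ be vertices of $G^+$, where $s'$ is a copy of $s$ and $t'$ has colour $\kappa$. We claim that $G$ has a vertex $t$ of colour $\kappa$ such that
\begin{equation}\label{eq:back}
s'(a)=t'(b)\ \Longrightarrow\ s(a)=t(b)\qquad\text{for all }a,b\in V.
\end{equation}
Let $\bar b$ list the variables $b$ for which $t'(b)$ is a value of $s'$. If there are none, any $t$ of colour $\kappa$ will do. Otherwise $t'(\bar b)$ belongs to $R_{\kappa,\bar b}$ in $\mathfrak B^+$, and lies in the copy of $\mathfrak A$ that takes $s$ to $s'$. So it is the copy of $t(\bar b)$ for some $t$ of colour $\kappa$, and this $t$ satisfies \eqref{eq:back}.

If $(s',a)$ and $(t',b)$ are connected in $G^+\times Q$, then $s'(a)=t'(b)$. So \eqref{eq:back} shows that $(s',i)\sim_n(t',j)$ in $G^+$ implies $(s,i)\sim_n(t,j)$ in $G$, for $n<4m$. Applying this with $j=0$ and $j=n$, for suitable vertices $t'$, we see that if $(s',i)$ spans $P_n$, then the colour of $s'$ records $(n,i)$. This holds for every vertex of $G^+$. Altogether, the short profile of any pair in $G^+$ is contained in that of a pair in $G$ with the same two colours.

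Now let $\sigma$ be a test. By Lemma \ref{lem:short}, the arcs of $G^\sigma$ are exactly the pairs with short profile in some set $U$. Thus $w(C_U)=\tau(G^\sigma,w)$. Let $C'$ consist of the vertices of $G'$ whose colour records $U$. Then $w'(C')=w(C_U)$, since every type keeps its weight. An arc of $G'^\sigma$ is an arc of $(G^+)^\sigma$. By Lemma \ref{lem:short} again, some arc of $G^\sigma$ has the same two colours. One end of that arc is in $C_U$, so $C'$ covers $G'^\sigma$.
\end{proof}

We can now put the two parts together. To make the error relative, we begin with the usual crown reduction for vertex cover; compare \cite{nemhauser}.

\begin{theorem}[Small digraphs]\label{thm:small}
From a rational $\varepsilon>0$ one can compute a number $N(\varepsilon)$ with the following property. For every nonempty digraph $G$ there are a digraph $D$ with $1\le|D|\le N(\varepsilon)$ and a number $\theta>0$ such that
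\[
\tau(G)\le(1+\varepsilon)\,\theta\,\tau(D),\qquad\text{and}\qquad \theta\,\tau(D^\sigma)\le\tau(G^\sigma)\ \text{ for every test }\sigma.
\]
\end{theorem}
\begin{proof}
If $\tau(G)=0$, take a single isolated vertex and $\theta=1$. Otherwise replace $G$ by a minimal induced subgraph with the same $\tau$, and put $n=|G|$.

We claim that $n\le2\tau(G)$. If not, the complement of a least cover is an independent set with fewer neighbours than elements. Let $I$ be a minimal such set, let $Z$ be its set of neighbours, and let $s\in I$. By Hall's theorem, $I\setminus\{s\}$ can be matched into $Z$, and hence onto $Z$. So any cover of $G-s$ has at least $|Z|$ vertices in $I\cup Z$. Replacing them by $Z$ gives a cover of $G$. Thus $\tau(G-s)=\tau(G)$, contrary to minimality.

Let $k=\lceil10(1+\varepsilon)/\varepsilon\rceil$. Apply Lemma \ref{lem:split}, and then Lemma \ref{lem:periodic} with $\delta=1/k$ to the periodic part, whose weight is at most $n$. We obtain $(D_0,w_0)\preceq G$ with at most $N_1=N_0+2$ vertices and $\tau(D_0,w_0)\ge\tau(G)-4n/k$.

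Put $\theta=n/(kN_1)$. Form $D$ by replacing each vertex $s$ of $D_0$ with $\lfloor w_0(s)/\theta\rfloor$ copies, and each arc with all arcs between the corresponding copies. With the constant weight $\theta$ we have $(D,\theta)\preceq(D_0,w_0)\preceq G$, and so $|D|\le kN_1=:N(\varepsilon)$. Given a cover of $D$, the vertices all of whose copies lie in it form a cover of $D_0$. Therefore
\[
\theta\,\tau(D)\ge\tau(D_0,w_0)-N_1\theta\ge\tau(G)-\frac{5n}{k}\ge\Bigl(1-\frac{10}k\Bigr)\tau(G)\ge\frac{\tau(G)}{1+\varepsilon}.\qedhere
\]
\end{proof}

\section{Approximating the best degree}

We return to teams. Fix a rational $\varepsilon\in(0,1]$, and let $\mathcal D_\varepsilon$ be the finite set of digraphs on the vertex sets $\{1,\dots,j\}$ with $1\le j\le N(\varepsilon)$. This one set serves for all atoms.

\begin{theorem}[Completeness up to $1+\varepsilon$]\label{thm:main}
For all $\Sigma$ and $x|y$,
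\[
\max_{D\in\mathcal D_\varepsilon}\val_\Sigma(D)\ \le\ \opt(\Sigma,x|y)\ \le\ (1+\varepsilon)\max_{D\in\mathcal D_\varepsilon}\val_\Sigma(D).
\]
Moreover, if $p>0$ and $\opt(\Sigma,x|y)>(1+2\varepsilon)p$, then some team with $\lceil2N(\varepsilon)/(\varepsilon p)\rceil$ rows satisfies $\Sigma$ but not $x|_py$.
\end{theorem}
\begin{proof}
The first inequality is Lemma \ref{lem:team}. For the second, let $T\models\Sigma$ be nonempty, and apply Theorem \ref{thm:small} to $G=T[x|y]$. Then $\theta|D|\le|T|$. By Lemma \ref{lem:free}(iii), each $u|_qv\in\Sigma$ satisfies
\[
\theta\,\tau(D^{u|v})\le\tau(G^{u|v})\le\tau(T[u|v])\le q\,|T|.
\]
Hence $c_\Sigma(D)\ge\theta/|T|$, and $(1+\varepsilon)\val_\Sigma(D)\ge\tau(G)/|T|$.

For the last claim, choose $D\in\mathcal D_\varepsilon$ with $\val_\Sigma(D)>\frac{1+2\varepsilon}{1+\varepsilon}p\ge p+\varepsilon p/2$. Use Lemma \ref{lem:team} with $k=\lceil2N(\varepsilon)/(\varepsilon p)\rceil$ and $l=\lfloor k\,c_\Sigma(D)\rfloor$. Then $l\,\tau(D)/k\ge\val_\Sigma(D)-N(\varepsilon)/k>p$.
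\end{proof}

The next theorem replaces the one-premise compactness claimed in \cite{haggblom}. It needs no assumption on the degrees that occur in $\Sigma$.

\begin{theorem}[Bounded compactness]\label{thm:compact}
If $\Sigma\models x|_py$ and $(1+\varepsilon)p<p'\le1$, then $\Delta\models x|_{p'}y$ for some $\Delta\subseteq\Sigma$ with $|\Delta|\le|\mathcal D_\varepsilon|$.
\end{theorem}
\begin{proof}
For each $D\in\mathcal D_\varepsilon$ we have $\val_\Sigma(D)\le p<p'/(1+\varepsilon)$. Since $c_\Sigma(D)$ is an infimum, this strict inequality is witnessed by the term $1/|D|$ or by a single premise. Let $\Delta$ collect these premises, and apply Theorem \ref{thm:main} to $\Delta$.
\end{proof}

\begin{algorithm}[ht]
\caption{Approximating the best degree}\label{alg}
\begin{algorithmic}[1]
\Require A finite set $\Sigma$ with rational degrees, an atom $x|y$, a rational $\varepsilon\in(0,1]$
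\Ensure A rational $p$ with $\Sigma\models x|_py$ and $p\le(1+\varepsilon)\opt(\Sigma,x|y)$
\If{$\Sigma$ contains a contradictory atom, so that the best degree is $0$,} \Return $0$\EndIf
\For{$D\in\mathcal D_\varepsilon$}
\State find the components of $D\times H_{x|y}$, restricted to the variables of the input
\State compute $\tau(D)$, the numbers $\tau(D^{u|v})$ for $u|_qv\in\Sigma$, and $\val_\Sigma(D)$
\EndFor
\State\Return $\min\{1,\ (1+\varepsilon)\max_D\val_\Sigma(D)\}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Approximation scheme]\label{thm:ptas}
Algorithm \ref{alg} is correct. On inputs of length $n$ it runs in time $f(\varepsilon)\cdot n^{O(1)}$, where $f$ is computable and the exponent does not depend on $\varepsilon$.
\end{theorem}
\begin{proof}
Correctness is Theorem \ref{thm:main}. The set $\mathcal D_\varepsilon$ is computed from $\varepsilon$ alone. Each product has at most $N(\varepsilon)n$ vertices and $N(\varepsilon)^2n$ arcs. Each cover is found by exhaustive search on at most $N(\varepsilon)$ vertices.
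\end{proof}

\section{Lower bounds}\label{sec:lower}

One family of examples shows that the factor $1+\varepsilon$ cannot be dropped from the results above.

\begin{definition}
Let $L$ be an odd prime, $E\subseteq\mathbb Z_L\setminus\{0\}$ and $0<q\le1$. We use the variables $a,b,e$, $c_{-2},\dots,c_2$ and $z_i$ for $i\in\mathbb Z_L$. The consequence $x|y$ is given by the arcs of $H_{x|y}$, namely
\[
a\to a,\quad a\to b,\quad b\to a,\quad c_0\to c_0,\quad c_{j+1}\to c_j\ (-2\le j\le1),\quad z_{i+1}\to z_i\ (i\in\mathbb Z_L).
\]
The set $\Sigma_{E,q}$ consists of $ae|_q\,be$, of $z_0e|z_1e$, and of the atoms
\[
z_d\,c_{-2}\,c_2\,c_0\,c_0\,c_0\ |\ z_0\,c_0\,c_0\,c_0\,c_{-2}\,c_2\qquad(d\in E).
\]
Let $\omega(E)$ be the largest size of a set $X\subseteq\mathbb Z_L$ with $(X-X)\cap E=\emptyset$.
\end{definition}

\begin{lemma}\label{lem:cycle}
We have $\opt(\Sigma_{E,q},x|y)=q\,\frac{\ell+1}{2\ell}$, where $\ell=5L-4\omega(E)$.
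\end{lemma}
\begin{proof}
For $X\subseteq\mathbb Z_L$, let $C_X$ be the oriented cycle with one vertex $r_h$ for each $h\in X$, five vertices $r^1_h,\dots,r^5_h$ for each $h\notin X$, and the arcs
\[
r^1_h\to r^2_h\leftarrow r^3_h\leftarrow r^4_h\to r^5_h\to r^1_{h+1}\qquad(h\in\mathbb Z_L).
\]
Here, for $h\in X$, we read $r^1_h=r^3_h=r^5_h=r_h$, $r^2_h=r^1_{h+1}$ and $r^4_h=r^5_{h-1}$. The length of $C_X$ is the odd number $5L-4|X|$.

The \emph{word} of a row has one bit for each of $c_{-2},c_{-1},c_1,c_2$, equal to $1$ when the value differs from that of $c_0$. If $s(x)=t(y)$, then the words of $s$ and $t$ have the forms ${*}\beta0\gamma$ and $\beta0\gamma{*}$, where $*$ is an arbitrary bit.

\begin{table}[ht]\centering
$\begin{array}{|l|cccccc|}\hline
\text{vertex}& r_h& r^1_h& r^2_h& r^3_h& r^4_h& r^5_h\\\hline
\text{level}& h&h&h+1&h&h-1&h\\
\text{words sent to it}&0000&0001&{*}{*}1{*}&1001,\ {*}101&{*}100&1000\\
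\text{its own word}&0000&0001&0011&1001&1100&1000\\\hline
\end{array}$
\caption{Levels and words for the cycle $C_X$.}\label{tab}
\end{table}

Let $T\models\Sigma_{E,q}$. As in Example \ref{ex}, only rows with $a=b$ have conflicts, and there are at most $q|T|$ of them. Consider a component of $T[x|y]$ consisting of such rows, and fix a row $s_0$ in it. The value of $c_0$ is constant on the component. The tuple $(s_0(z_i))_i$ is not constant and $L$ is prime. So each row $s$ of the component has a unique \emph{level} $h\in\mathbb Z_L$ with $s(z_i)=s_0(z_{i+h})$ for all $i$, and the level rises by one along arcs. Let $X$ be the set of levels of its rows with word $0000$. The premises give $(X-X)\cap E=\emptyset$.

Map each row to $C_X$ by its level and word, according to Table \ref{tab}. Let $s\to t$ be an arc, with $s$ at level $h$. There are three cases.
\begin{enumerate}[label=(\alph*)]
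\item If $\gamma=1$, then $s$ goes to $r^1_h$ or $r^3_h$, and $t$ to $r^2_h$.
\item If $\gamma=0$ and $\beta=1$, then $s$ goes to $r^4_{h+1}$, and $t$ to $r^3_{h+1}$ or $r^5_{h+1}$.
\item If $\beta=\gamma=0$, then $s$ goes to $r^5_h$, and $t$ to $r^1_{h+1}$.
\end{enumerate}
So the map is a homomorphism to an odd cycle of length at least $\ell$. The preimage of a uniformly random least cover of that cycle contains each row with probability at most $\frac{\ell+1}{2\ell}$. This proves the upper bound.

For the lower bound, take $X$ attaining $\omega(E)$, and make one row for each vertex of $C_X$. Put $a=b=c_0=0$, let $z_i$ be $i$ plus the level, and let $c_{-2},c_{-1},c_1,c_2$ spell the vertex's own word. Give $e$ a different value in each row. Every arc of $C_X$ is then a conflict, so $(\ell+1)/2$ rows must be removed. Only the rows $r_h$ with $h\in X$ have $c_{-2}=c_0=c_2$, so all exact premises hold. Now take copies of this team on disjoint values and add rows of fresh, distinct values, so that the copies make up a fraction at most $q$, and arbitrarily close to $q$, of the whole.
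\end{proof}

The reduction in item (iii) below follows the idea that Codenotti, Gerace and Vigna \cite{codenotti} used for cliques in circulant graphs.

\begin{theorem}[Lower bounds]
\begin{enumerate}[label=(\roman*)]
\item The factor $2$ in Theorem \ref{thm:one} cannot be improved, even for two premises and best degrees below $\frac12$.
\item For every odd prime $L$ there is an implication $\Sigma\models x|_py$, with $\Sigma$ finite and $0<p<\frac12$, such that no subset of $\Sigma$ with fewer than $(L-1)/2$ atoms implies $x|_{p'}y$ for $p'=(1+\frac1{7L^2})p$.
\item For every fixed rational $p\in(0,\frac12]$, deciding $\Sigma\models x|_py$ for finite $\Sigma$ with rational degrees is coNP-hard. Unless $\mathrm P=\mathrm{NP}$, no algorithm meets the specification of Algorithm \ref{alg} in time polynomial in $n$ and $1/\varepsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Take $E=\emptyset$ and $q=\frac12$. The best degree is $\frac{L+1}{4L}$. The exact premise does not imply $x|y$, so $q_0=\frac12$.

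(ii) Replacing $\ell$ by $\ell-4$ multiplies $\frac{\ell+1}{2\ell}$ by
\begin{equation}\label{eq:gap}
1+\frac4{(\ell-4)(\ell+1)}>1+\frac1{7L^2}.
\end{equation}
Take $q=\frac12$ and $E=\{1,\dots,(L-1)/2\}$, and let $p$ be the best degree. Then $\omega(E)=1$, while $\omega(E\setminus\{d\})\ge2$ for every $d\in E$. So the premise for each $d$ is needed.

(iii) Let $\Gamma$ be a graph on $\{1,\dots,k\}$. Greedily choose positive integers $n_1,\dots,n_k$ of size $O(k^5)$ such that a sum of three of them determines the multiset of its indices. Take a prime $L>3\max n_i$ of polynomial size. Let $E$ consist of the nonzero residues that are not of the form $n_i-n_j$ with $ij$ an edge.

We claim that $\omega(E)$ is the clique number of $\Gamma$. A clique gives the admissible set of its numbers $n_i$. Conversely, let $X$ be admissible, and translate it so that $0\in X$. Each other element is $n_i-n_j$ for an edge $ij$. Two distinct elements $n_i-n_j$ and $n_{i'}-n_{j'}$ differ by some $n_g-n_{g'}$ with $gg'$ an edge, so $\{i,j',g'\}=\{j,i',g\}$ as multisets. Hence either $j=j'$ and $ii'$ is an edge, or $i=i'$ and $jj'$ is an edge. Distinct ordered pairs that pairwise agree in a coordinate all agree in the same coordinate. The indices that occur therefore form a clique of size $|X|$, if $|X|\ge2$.

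Given $k'\le k$, put $\ell'=5L-4k'$ and $q=2p\ell'/(\ell'+1)$. By Lemma \ref{lem:cycle}, $\Sigma_{E,q}\models x|_py$ if and only if $\Gamma$ has no clique larger than $k'$. By \eqref{eq:gap}, approximating the best degree with $\varepsilon=1/(7L^2)$ determines the clique number.
\end{proof}

\begin{remark}\label{rem:three}
Blocks of bounded size do not suffice for consequences in which three exclusion atoms must hold after removing one common set of rows. Lubotzky, Phillips and Sarnak \cite{lps} construct $6$-regular Cayley graphs, with generators $g_1^{\pm1},g_2^{\pm1},g_3^{\pm1}$, that have arbitrarily large girth and least eigenvalue at least $-2\sqrt5$. By Hoffman's bound, an independent set contains less than $0.43$ of the vertices.

Take a variable $z_g$ for each group element $g$. Let the $i$th atom have the arcs $z_{g_ig}\to z_g$, and take the premises $z_ge|z_{g'}e$ for $g\ne g'$. The rows $s_h$ with $s_h(z_g)=hg$ and $s_h(e)=h$ satisfy the premises. Their joint conflict graph is the Cayley graph, so more than $0.57$ of them must be removed. In any team satisfying the premises, each row is injective on the variables $z_g$. So every component of the joint conflict graph maps homomorphically to the Cayley graph. A component with fewer rows than the girth is therefore bipartite, and removing at most half of it suffices.
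\end{remark}

\section{Conclusion and directions for further research}

Exact implication between approximate exclusion atoms is coNP-hard and can need arbitrarily many premises, already for degrees below $\frac12$. Once the degree of the consequence may be multiplied by $1+\varepsilon$, one finite family of digraphs accounts for all implications, whatever the arities and the premises.

Our $N(\varepsilon)$ is found by the search in Lemma \ref{lem:fixed}, so the algorithm is not practical as it stands. The examples of Section \ref{sec:lower} show that the number of premises must grow at least like $\varepsilon^{-1/2}$. We do not know whether an elementary function of $1/\varepsilon$ bounds the size of the blocks. One could also ask which factors are achievable in polynomial time for the approximate dependence atoms of \cite{vaananen17,frohlich}, where the errors of different premises add up along derivations.

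\end{document}
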